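# Judgmental Laws for the Multiplication of Spheres and the Number 12

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ljungström and Mörtberg obtained a Brunerie number that normalises in Cubical Agda by first simplifying it by hand. Their last simplification uses the group laws of the circle and two laws of the multiplication $\smile:\mathbb S^1\times\mathbb S^1\to\mathbb S^2$: anti-commutativity and $x\smile(x+y)\equiv x\smile y$. We determine exactly when these laws can be made judgmental in Homotopy Type Theory (HoTT). Given judgmental group and basepoint laws, each of the two is consistent on its own, but together they are inconsistent, however the spheres and operations are implemented. For a multiplication of degree $d$, they are consistent if and only if $12$ divides $d$. If $\mathbb S^2$ is replaced by its $k$-truncation, the required divisor is $2$ for $k=2$, $6$ for $k=3$ and $12$ for $k\ge4$. The model of degree $12$ is an explicit formula in the Weierstrass function and the modular discriminant. We also show that judgmental associativity and graded commutativity for spheres of all dimensions force the product of $n$ circles to have degree divisible by $n!/2$, and that this bound is attained.

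## 1. Introduction

Type theory has two notions of equality. Judgmental equalities are handled by the proof assistant, whereas paths must be supplied by the user. It is therefore useful to make equations judgmental, either through well-chosen definitions or by declaring rewrite rules [CTW21]. In the presence of function extensionality and uniqueness of identity proofs, Hofmann showed that this is harmless [Hof95]. In HoTT [Uni13] it need not be, since a judgmental equation comes with coherences in every dimension. Bocquet has given general sufficient conditions under which such an extension is conservative [Boc20].

This paper concerns the equations behind the best-known computational problem in HoTT. Brunerie defined an integer $\beta$ with $\pi_4(\mathbb S^3)\cong\mathbb Z/\beta\mathbb Z$ and proved that $\beta=\pm2$ [Bru16], but its definition proved too hard to normalise. Ljungström and Mörtberg [LM23] replaced it by successively simpler numbers $\beta_1,\beta_2,\beta_3$. They report that an optimised form of $\beta_3$ normalises in seconds, while $\beta_2$ does not normalise in reasonable time. Cagne has since found another short calculation, through the James–Hopf map [Cag26].

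The passage from $\beta_2$ to $\beta_3$ in [LM23, Section 6.3] is done by hand. Apart from path algebra, it consists of the identities
$$(y-x)\smile(-x)\equiv x\smile y,\qquad (y-x)\smile y\equiv-(x\smile y)\tag{1}$$
for $x,y:\mathbb S^1$. They follow from the group laws of the circle, anti-commutativity, and the *shear law* $x\smile(x+y)\equiv x\smile y$. These are simple first-order equations, so one might hope to hand them over to the proof assistant.

We show that this is impossible, and we measure the obstruction exactly. Allow the multiplication to have any degree $d$, and to take values in a truncation $\|\mathbb S^2\|_k$, where $k=\infty$ means no truncation. Then HoTT with judgmental group, basepoint, anti-commutativity and shear laws is consistent precisely in the following cases.

| Target | $k=2$ | $k=3$ | $4\le k\le\infty$ |
|---|---|---|---|
| Consistent if and only if | $2\mid d$ | $6\mid d$ | $12\mid d$ |

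The multiplication $\smile$ has degree $1$, so its laws cannot all be judgmental, even after truncation. The targets for $k=3$ and $k=4$ differ only by the group $\pi_4(\mathbb S^2)\cong\pi_4(\mathbb S^3)$. Thus the last factor of $2$ comes from the group that the calculation was meant to determine.

Each direction has its own difficulty. The geometric circle $\mathbb R/\mathbb Z$ gives no model of non-zero degree, since a continuous shear-invariant function on the torus is independent of $y$. We instead read a point of a simplicial torus as a probability distribution on $\mathbb Z^2$. Its covariance determines an elliptic curve, its mean determines a point of that curve, and we evaluate $\wp^6/\Delta$ there. For inconsistency, it is not enough to rule out models in spaces. We therefore extract a map of ordinary spaces from the syntax of an arbitrary consistent theory.

That strict symmetry restricts degrees is an old theme in topology; see for instance James [Jam56]. The function $\wp^6/\Delta$ is classical, and $12$ is familiar as the order of $H^2(\mathrm{SL}_2(\mathbb Z);\mathbb Z)$. Hopkins relates $\wp$ and $12$ to a Hopf map in a different way [Hop02]. The topological inputs to our lower bounds are also known, and we credit them where they are used. To our knowledge, the consistency thresholds and the covariance model are new.

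**Outline.** Section 2 defines the theories. Section 3 gives models for one law at a time and for low truncations, and Section 4 gives the model of degree $12$. Section 5 passes from theories to spaces, and Section 6 proves the lower bounds and the main theorem. Section 7 treats associativity and graded commutativity, the laws of [LM23, Section 6.1], in all dimensions.

**Scope.** Our consistency results are for Book HoTT, relative to the set theory needed for its simplicial model. We make no claim about normalisation in the extended theories, or about the time needed to evaluate $\beta_2$ by other means. The proofs have not been formalised.

## 2. Homotopy Type Theory with judgmental laws

By HoTT we mean Martin-Löf type theory with the $\eta$-rule for functions, univalent universes, pushouts and truncations, in a formulation which has the usual model in Kan complexes [KL21, LS20]. A *theory* is an extension of HoTT by countably many constants and judgmental equations. It is *consistent* if the empty type has no closed term.

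We write $\doteq$ for judgmental equality and $\equiv$ for paths. The types $\mathbb S^n$ are to be distinguished from the spaces $S^n$ and $T^n=\mathbb R^n/\mathbb Z^n$. We write $P_kS^n$ for the $k$th Postnikov section. Both $\|-\|_\infty$ and $P_\infty$ denote the identity.

Let $K_n=\|\mathbb S^n\|_n$ and $H^n(X)=\|X\to K_n\|_0$, as in [BLM22]. The isomorphisms $H^m(\mathbb S^1\times X)\cong H^m(X)\times H^{m-1}(X)$ give $H^n((\mathbb S^1)^n)\cong\mathbb Z$, with generator $x_1\smile\dots\smile x_n$. The *degree* of a function $(\mathbb S^1)^n\to\|\mathbb S^n\|_k$, for $k\ge n$, is its class in this group.

**Definition 2.1.** Let $2\le k\le\infty$ and $d\in\mathbb Z$. The theory $\mathbb T(k,d)$ has the following constants:

- pointed types $(A,0)$ and $(B,\star)$, with pointed equivalences $A\simeq\mathbb S^1$ and $B\simeq\|\mathbb S^2\|_k$;
- an addition and a negation on $A$, and functions $\nu:B\to B$ and $m:A\to A\to B$;
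- axioms saying that $\nu$ acts by $-1$ on $\pi_2(B)$ and that $m$ has degree $d$.

Its judgmental equations are:

- **(Grp)** the abelian group laws for $A$;
- **(Pt)** $\nu(\nu\,b)\doteq b$, $\ \nu\,\star\doteq\star$ and $m(x,0)\doteq\star\doteq m(0,y)$;
- **(Comm)** $m(x,y)\doteq\nu(m(y,x))$;
- **(Shear)** $m(x,x+y)\doteq m(x,y)$.

For $d=1$, all these equations hold as paths for the usual spheres and $\smile$. Since $A$, $B$ and the operations are left unspecified, an inconsistency in $\mathbb T(k,d)$ applies to every implementation of them.

To prove consistency, it suffices to find Kan complexes $A\simeq S^1$ and $B\simeq P_kS^2$, with simplicial maps of the required degrees satisfying the equations strictly. The sign of $d$ can always be corrected by changing the equivalence for $B$.

## 3. First results on consistency

Our main model of the circle is the nerve $N$ of $\mathbb Z$. This is the simplicial abelian group with
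$$N_q=\mathbb Z^{q+1}/\mathbb Z(1,\dots,1),$$
which is also the group of normalised $1$-cocycles on $\Delta^q$. A $q$-simplex of $N\times N$ is a tuple $(s_0,\dots,s_q)$ of points of $\mathbb Z^2$, taken up to translation.

### 3.1. One law at a time

**Proposition 3.1.** *The theory $\mathbb T(\infty,1)$ becomes consistent if either (Shear) or (Comm) is omitted.*

*Proof.* If (Shear) is omitted, take the singular complexes of $T^1$ and $T^1\wedge T^1$. Let $m$ be the quotient map and let $\nu$ exchange the factors.

If (Comm) is omitted, take $A=N$ and $B=\operatorname{Sing}S^2$, with $\nu$ a reflection. Let $D\subset N\times N$ be the union of $0\times N$ and the subgroups $\{(x,jx)\}$ for $j\in\mathbb Z$. Since each $N_q$ is torsion-free, $D$ is their wedge. Put $X=(N\times N)/D$. The shear $s(x,y)=(x,x+y)$ generates an action of $\mathbb Z$ on $X$ which is free away from the basepoint. Hence $X/\mathbb Z$ is equivalent to the reduced mapping torus of $s$.

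Up to homotopy, $X$ is a torus with discs attached along circles $e$ and $v_j$, of classes $(0,1)$ and $(1,j)$. Thus $H_1(X)=0$, and there is an exact sequence
$$0\to H_2(T^2)\to H_2(X)\to K\to0,$$
where $K$ has basis $v_{j+1}-v_j-e$ for $j\in\mathbb Z$. The shear permutes this basis freely, so the sequence splits equivariantly. We obtain an $s$-invariant class in $H^2(X)$ with value $1$ on the torus.

As $X$ is equivalent to a $2$-complex, Hopf's classification theorem gives a corresponding pointed map $f:|X|\to S^2$ with $fs\simeq f$. It extends over the reduced mapping torus, and so gives a pointed map $X/\mathbb Z\to B$. The composite $N\times N\to X/\mathbb Z\to B$ has degree $1$ and satisfies (Pt) and (Shear). ∎

### 3.2. Low truncations

For $a,b\in\mathbb Z^2$, write $[ab]$ for their determinant. Given $x,y\in N_q$, consider the $2$-cocycle
$$w=x\cup y-y\cup x.$$
Its value on a triangle with consecutive edge vectors $a,b$ is $[ab]$. It represents twice a generator of $H^2(N\times N)$.

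**Proposition 3.2.** *For every $r\in\mathbb Z$, the theories $\mathbb T(2,2r)$ and $\mathbb T(3,6r)$ are consistent.*

*Proof.* Take $A=N$. For $k=2$, let $B_q$ be the group of normalised $2$-cocycles on $\Delta^q$, let $\nu$ be negation, and put $m=rw$.

For $k=3$, recall that $P_3S^2$ is the homotopy fibre of the cup square $K(\mathbb Z,2)\to K(\mathbb Z,4)$. It is therefore modelled by the Kan complex of pairs of normalised cochains
$$B_q=\{(u,h)\in Z^2(\Delta^q)\times C^3(\Delta^q):\delta h=u\cup u\}.$$
Put $\nu(u,h)=(-u,h)$. Define a normalised $3$-cochain, in terms of consecutive edge vectors, by
$$\gamma(a,b,c)=[ab][ac]+2[ab][bc].$$
Expanding its coboundary gives
$$\delta\gamma(a,b,c,e)=2[ab][ce]+[ac][be]-[ae][bc]=3[ab][ce],$$
where the last step is the Plücker relation. Thus $\delta\gamma=3\,w\cup w$, and $m=(3rw,\,3r^2\gamma)$ is a simplicial map $N\times N\to B$ of degree $6r$.

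In both cases the equations hold because $g\in\mathrm{GL}_2(\mathbb Z)$ multiplies $w$ by $\det g$ and fixes $\gamma$, and both cochains vanish when $x=0$ or $y=0$. ∎

## 4. A strict multiplication of degree 12

### 4.1. The Weierstrass function of a probability distribution

For a lattice $\Lambda\subset\mathbb C$, let $\wp(z;\Lambda)$ be its Weierstrass function and $\Delta(\Lambda)=g_2^3-27g_3^2\ne0$ its discriminant. We use the following classical facts [Lan87]. Scaling $z$ and $\Lambda$ by $\lambda$ multiplies $\wp$ by $\lambda^{-2}$ and $\Delta$ by $\lambda^{-12}$. Both functions commute with complex conjugation. Finally, as $\operatorname{Im}\tau\to\infty$,
$$\Delta(\mathbb Z+\tau\mathbb Z)\to0,\qquad \wp(z;\mathbb Z+\tau\mathbb Z)-\frac{\pi^2}{\sin^2\pi z}\to-\frac{\pi^2}{3},\tag{2}$$
the latter uniformly for $|\operatorname{Im}z|\le1$.

A positive definite symmetric $2\times2$ matrix $C$ defines a norm on $\mathbb R^2$ by $|v|_C^2=v^{\mathsf T}C^{-1}v$. Choose an orientation-preserving linear isometry $\varphi:(\mathbb R^2,|\cdot|_C)\to\mathbb C$, and put
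$$W_C(z)=\frac{\wp(\varphi z;\varphi\mathbb Z^2)^6}{\Delta(\varphi\mathbb Z^2)}\ \in\ \mathbb C\cup\{\infty\}.$$
The scaling factors cancel, so this does not depend on $\varphi$. It is continuous in $(C,z)$ and $\mathbb Z^2$-periodic in $z$. For $g\in\mathrm{GL}_2(\mathbb Z)$, the map $\varphi g^{-1}$ is an isometry for $gCg^{\mathsf T}$. Hence
$$W_{gCg^{\mathsf T}}(gz)=\begin{cases}W_C(z)&\text{if }\det g=1,\\[2pt]\overline{W_C(z)}&\text{if }\det g=-1.\end{cases}\tag{3}$$

**Definition 4.1.** Let $\mu$ be a finitely supported probability distribution on $\mathbb Z^2$, with mean $z$, and let $t\in[0,1]$. Put $C=\operatorname{Cov}(\mu)+tI$. We define $\Phi_t(\mu)=W_C(z)$ if $C$ is invertible, and $\Phi_t(\mu)=\infty$ otherwise.

The multiplication will be $\Phi_0$, and the parameter $t$ serves to compute its degree. The main point is that the two cases of the definition fit together.

**Lemma 4.2.** *Let $S\subset\mathbb Z^2$ be finite. For distributions $\mu$ on $S$, the function $(\mu,t)\mapsto\Phi_t(\mu)$ is continuous.*

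*Proof.* It suffices to consider a sequence $(\mu_j,t_j)\to(\mu,0)$ for which $\operatorname{Cov}(\mu)$ is singular and the matrices $C_j=\operatorname{Cov}(\mu_j)+t_jI$ are invertible. We must show that $\Phi_{t_j}(\mu_j)\to\infty$.

The support of $\mu$ lies on a line, and after a translation it contains $0$. Let $z_j$ and $z$ be the means, and let $|\cdot|_j$ and $\varphi_j$ be the norm and an isometry for $C_j$. Since the $C_j$ are bounded, there is $c>0$ with
$$|v|_j\ge c|v|\qquad\text{for all }j\text{ and }v.\tag{4}$$
The covolume of $\varphi_j\mathbb Z^2$ is $(\det C_j)^{-1/2}$, which tends to $\infty$.

Let $\rho$ be a distribution with mean $z_\rho$ whose support is contained in that of $\mu_j$. For any vector $\ell$,
$$\ell\cdot(z_\rho-z_j)=\sum_s(\rho(s)-\mu_j(s))\,\ell\cdot(s-z_j).$$
We also have $\sum_s\mu_j(s)(\ell\cdot(s-z_j))^2\le\ell^{\mathsf T}C_j\ell$. Applying Cauchy–Schwarz and taking the supremum over $\ell^{\mathsf T}C_j\ell\le1$ gives
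$$|z_\rho-z_j|_j^2\le\sum_{\mu_j(s)>0}\frac{(\rho(s)-\mu_j(s))^2}{\mu_j(s)}.$$
For large $j$ we may take $\rho=\mu$. Every term on the right then tends to $0$, so $|z-z_j|_j\to0$. Taking for $\rho$ the point masses at $0$ and at $s\in\operatorname{supp}\mu$ shows that $|s|_j$ is bounded.

Suppose first that $\mu$ is the point mass at $0$. Then $\varphi_jz_j\to0$. By (4), the series for $g_2$, for $g_3$, and for $\wp(u)-u^{-2}$ on $|u|\le c/2$ are bounded uniformly in $j$. Hence $\wp\to\infty$ while $\Delta$ stays bounded, as required.

Otherwise, the support lies in $\mathbb Zv$ for a primitive vector $v$, and $|v|_j$ is bounded above and away from $0$. Write $z=rv$ with $r\in\mathbb R$. After division by $\varphi_jv$, the lattice becomes $\mathbb Z+\tau_j\mathbb Z$ with $\operatorname{Im}\tau_j\to\infty$, and the argument of $\wp$ tends to $r$. By (2), $\Delta\to0$ and $\wp$ tends to
$$\frac{\pi^2}{\sin^2\pi r}-\frac{\pi^2}{3}\ \in\ \Big[\frac{2\pi^2}{3},\infty\Big].$$
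This limit is non-zero, so again $\wp^6/\Delta\to\infty$. ∎

### 4.2. The model

**Theorem 4.3.** *For all $2\le k\le\infty$ and $r\in\mathbb Z$, the theory $\mathbb T(k,12r)$ is consistent.*

*Proof.* First let $k=\infty$ and $r=1$. Take $A=N$ and $B=\operatorname{Sing}(\mathbb C\cup\{\infty\})$, with basepoint $\infty$ and with $\nu$ complex conjugation. Let $m$ send a simplex $(s_0,\dots,s_q)$ of $N\times N$ to the singular simplex
$$(p_0,\dots,p_q)\longmapsto\Phi_0\Big(\sum_ip_i\,\delta_{s_i}\Big),$$
where $\delta_s$ is the point mass at $s$. This is continuous by Lemma 4.2. It is unchanged by translation and commutes with simplicial operators. The laws (Comm) and (Shear) are instances of (3). If $x=0$ or $y=0$, the points $s_i$ are collinear and the value is $\infty$. This gives (Pt).

The mean defines a homotopy equivalence $z:|N\times N|\to T^2$. By Lemma 4.2, $\Phi_t$ is a homotopy from $m$ to $W_{\operatorname{Cov}+I}(z)$. Deforming $\operatorname{Cov}+I$ linearly to $I$ gives a further homotopy to $W_I\circ z$. Now $W_I$ is a non-zero constant times $\wp(-;\mathbb Z[i])^6$. It is an elliptic function with a single pole, of order $12$, so $m$ has degree $12$.

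For $r\ne0$, compose with $u\mapsto u^{|r|}$, and for $r=0$ take $m$ constant. For finite $k$, compose with the map to the coskeleton $\operatorname{cosk}_{k+1}B$, which is a functorial model of the $k$-truncation. ∎

## 5. From consistent theories to maps of spaces

We now fix a consistent theory. Its closed terms may include non-standard integers, so its spheres need not look like ordinary spheres. We show that they are close enough for questions of divisibility.

### 5.1. Spaces of closed terms

As in the usual proof of the completeness theorem, we may assume that *for every closed type $X$, either $X$ or $\neg X$ has a closed term*. Indeed, if $\neg X$ has none, then adding a constant of type $X$ preserves consistency, as one sees by abstracting over the constant. We do this for each closed type in turn and repeat countably often.

It follows that $X$ has a closed term whenever $\|X\|_{-1}$ does. It also follows that each closed term of $\operatorname{Fin}r$, for a numeral $r$, has a path to exactly one numeral.

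Let $\mathcal C$ be the $\infty$-category obtained from the category of contexts and substitutions by inverting the equivalences. Judgmentally equal substitutions are already equal in the original category. We use the following result; see [AKL15], [Kap17] and [Cis19, Chapter 7].

**Proposition 5.1.** *The $\infty$-category $\mathcal C$ is locally cartesian closed. Its finite limits and exponentials are computed by $\Sigma$-types, identity types and $\Pi$-types. Homotopy classes of morphisms in $\mathcal C$ are substitutions modulo paths.*

Put $\Gamma X=\operatorname{Map}_{\mathcal C}(1,X)$. This functor to spaces preserves finite limits, and $\pi_0\Gamma X$ is the set of closed terms of $X$ modulo paths. Since merely inhabited closed types have closed terms, $\pi_0\Gamma X\cong\pi_0\Gamma\|X\|_0$. Applying this to loop spaces gives
$$\pi_j(\Gamma X)\cong\pi_0\Gamma(\pi_j(X))\tag{5}$$
for pointed $X$, compatibly with the group structures.

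Let $R=\pi_0\Gamma\mathbb Z$. Division with remainder shows that $R/aR\cong\mathbb Z/a$ for every ordinary integer $a\ge1$. We thus have homomorphisms $\mathbb Z\to R\to\widehat{\mathbb Z}$ which are isomorphisms modulo every $a$.

By (5), $\Gamma\mathbb S^1$ is a $K(R,1)$. For the rest of this section, let $2\le n\le k\le\infty$ and let $B\simeq\|\mathbb S^n\|_k$ be a closed type. Then $\Gamma B$ is $(n-1)$-connected with $\pi_n=R$. We denote its fundamental class by $\iota\in H^n(\Gamma B;R)$.

### 5.2. Interlude: types with finite homotopy groups

A connected space is *$\pi$-finite* if its homotopy groups are finite and almost all trivial. Call a closed pointed type *tame* if it is provably a connected $q$-type, for some numeral $q$, and each of its homotopy groups is provably equivalent to $\operatorname{Fin}r$ for some numeral $r$.

The descent step in the next proof is a form of Kraus's universal property of propositional truncation [Kra15].

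**Lemma 5.2.** *If $X$ is tame and $Z$ is a closed $l$-type for a numeral $l$, then $\operatorname{Map}_{\mathcal C}(X,Z)\to\operatorname{Map}(\Gamma X,\Gamma Z)$ is an equivalence.*

*Proof.* Let $X_\bullet$ be the Čech nerve of the basepoint $1\to X$, so that $X_j\simeq(\Omega X)^j$. We first show that
$$\operatorname{Map}_{\mathcal C}(X,Z)\simeq\operatorname{Tot}\operatorname{Map}_{\mathcal C}(X_\bullet,Z).\tag{6}$$

Work in the slice $\mathcal C_{/X}$, and put $Z'=X\times Z$. The exponentials $(Z')^{X_j}$ are $l$-truncated. Their totalisation therefore exists and agrees with a partial totalisation, which is a finite limit. In particular, it is preserved by pullback.

After pullback along $1\to X$, the Čech nerve is split, so the map $Z'\to\operatorname{Tot}(Z')^{X_\bullet}$ becomes an equivalence. By Proposition 5.1, this map is represented by a function over $X$. Being an equivalence on a fibre is a proposition, and $X$ is connected, so the function is an equivalence. Taking sections gives (6).

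The space $\Gamma X$ is connected, and $\Gamma X_\bullet$ is the Čech nerve of its basepoint. So the analogue of (6) holds for $\Gamma X$ and $\Gamma Z$.

We now use induction on the truncation level $q$ of $X$. If $q=0$, then $X$ is contractible. Otherwise each $X_j$ is equivalent to $\operatorname{Fin}r\times X'$ for a tame $(q-1)$-type $X'$. The comparison map for $X_j$ is a product of $r$ copies of that for $X'$, and so is an equivalence. The claim follows by totalisation. ∎

**Lemma 5.3.** *Every simply connected $\pi$-finite $q$-truncated space $F$ is equivalent to $\Gamma X$ for a tame $q$-type $X$.*

*Proof.* We use induction on $q$, the case $q\le1$ being trivial. Write $F$ as the fibre of its Postnikov invariant $P_{q-1}F\to K(M,q+1)$, where $M=\pi_qF$. By induction, $P_{q-1}F\simeq\Gamma X'$ for a tame $(q-1)$-type $X'$.

The Eilenberg–MacLane type $Z$ for $M$ in degree $q+1$ exists in HoTT [LF14], and $\Gamma Z\simeq K(M,q+1)$ by (5). By Lemma 5.2, the Postnikov invariant comes from a closed function $X'\to Z$. We may take it to be pointed, since $Z$ is connected. Its fibre $X$ is a tame $q$-type by the long exact sequence, and $\Gamma X\simeq F$ because $\Gamma$ preserves fibres. ∎

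Let $Y$ be Sullivan's profinite completion of $P_kS^n$ [Sul74]. It is the homotopy limit of a tower of $(n-1)$-connected, $k$-truncated, $\pi$-finite spaces $F_j$, and $\pi_iY=\pi_i(P_kS^n)\otimes\widehat{\mathbb Z}$. Let $\hat\iota\in H^n(Y;\widehat{\mathbb Z})$ be its fundamental class.

The relative homotopy groups of $P_kS^n\to Y$ are rational vector spaces, because $\widehat{\mathbb Z}/\mathbb Z$ is one. For every finite group $H$, obstruction theory therefore gives
$$\operatorname{Map}_*(BH,P_kS^n)\simeq\operatorname{Map}_*(BH,Y).\tag{7}$$

**Proposition 5.4.** *Let $E$ be a CW complex of finite type and let $g:E\to\Gamma B$. There is a map $g':E\to Y$ such that $g'^*\hat\iota$ is the image of $g^*\iota$ under $R\to\widehat{\mathbb Z}$.*

*Proof.* Let $\alpha_j\in\pi_nF_j$ be the class of $S^n\to Y\to F_j$. By Lemma 5.3, $F_j\simeq\Gamma X$ for a tame $k$-type $X$. Represent $\alpha_j$ by a closed pointed function $\mathbb S^n\to X$. This factors through $B$ and induces a map $\rho_j:\Gamma B\to F_j$ sending $1\in R$ to $\alpha_j$.

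Since every $R/aR$ is generated by $1$, a homomorphism from $R$ to a finite group is determined by its value at $1$. Hence $\pi_n\rho_j$ is the composite $R\to\widehat{\mathbb Z}\to\pi_nF_j$.

Consider the homotopy classes $E\to F_j$ which pull the fundamental class back to the image of $g^*\iota$. They form a finite set, which is non-empty because it contains $\rho_jg$. As $j$ varies, these sets form a tower, so they have a compatible sequence of elements. It lifts to a map $g':E\to Y$. The claim follows from $H^n(E;\widehat{\mathbb Z})=\lim_jH^n(E;\pi_nF_j)$. ∎

### 5.3. Invariant functions

Let $A\simeq\mathbb S^1$ be a closed pointed type and let $G\le\mathrm{SL}_n(\mathbb Z)$ be finite. Assume that $A$ satisfies (Grp), or that $G$ consists of permutation matrices. Then $G$ acts strictly on the context $A^n$ by substitutions, fixing the basepoint.

We call a closed function $f:A^n\to B$ *$G$-invariant* if $f(hx)\doteq f(x)$ for all $h\in G$. We write $X_{hG}$ for the homotopy orbits of a $G$-space $X$.

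**Proposition 5.5.** *A $G$-invariant function $f$ of degree $d\in\mathbb Z$ induces a map $g:T^n_{hG}\to\Gamma B$. An integer $a\ge1$ divides $\langle g^*\iota,[T^n]\rangle$ in $R$ if and only if it divides $d$.*

*Proof.* The function $f$ is a cocone on the $G$-object $A^n$ in the category of contexts. It therefore induces a map $\Gamma(A^n)_{hG}\to\Gamma B$. The space $\Gamma(A^n)$ is a pointed $K(R^n,1)$, and $G$ acts on its fundamental group by matrices, since a unital addition induces addition on $\pi_1$. We let $g$ be the composite
$$T^n_{hG}=K(\mathbb Z^n\rtimes G,1)\to K(R^n\rtimes G,1)=\Gamma(A^n)_{hG}\to\Gamma B.$$

The universal property of the circle says that evaluation $(\mathbb S^1\to Z)\to\Sigma_{z:Z}(z\equiv z)$ is an equivalence [Uni13, Lemma 6.2.9]. In $\mathcal C$, its target is the limit of the constant diagram $Z$ over $T^1$. Applying this $n$ times shows that restriction along $T^n\to\Gamma(A^n)$ gives
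$$\operatorname{Map}_{\mathcal C}(A^n,Z)\simeq\operatorname{Map}(T^n,\Gamma Z).$$
For $Z=K_n$, taking components gives an isomorphism of groups
$$R\cong\pi_0\Gamma(H^n(A^n))\cong H^n(T^n;R)\cong R.$$
It sends $d$ to $\langle g^*\iota,[T^n]\rangle$. Isomorphisms preserve divisibility by $a$, and $R/aR=\mathbb Z/a$. ∎

The syntax has entered only through Proposition 5.1, theorems of HoTT, and abstraction over constants. The lower bounds below therefore also apply to cubical type theory with these higher inductive types and the identity types of [CCHM18, Section 9.1].

## 6. The proof that $12$ divides $d$

Write $C_a$ for the cyclic group of order $a$. The case $a=4$ of the next lemma is contained in Stolz's calculation of the level of projective spaces [Sto89]. We include a proof by the standard $K$-theoretic degree argument.

**Lemma 6.1.** *Suppose that $a\in\{2,3\}$ and $k\ge3$, or that $a=4$ and $k\ge4$. Then every map $BC_a\to P_kS^2$ is zero on $H^2(-;\mathbb Z)$.*

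*Proof.* We have $H^*(BC_a;\mathbb Z)=\mathbb Z[t]/(at)$, with $t$ in degree $2$. For $k\ge3$, the fundamental class of $P_kS^2$ has square zero. This settles $a=2$ and $a=3$. For $a=4$, it leaves only the possibility that the class pulls back to $2t$.

Suppose that it does. Since $k\ge4$, the restriction to the five-dimensional lens space $S^5/C_4$ lifts to $S^2=\mathbb CP^1$. Let $L$ be the standard character of $C_4=\langle i\rangle$. Comparing Chern classes, the tautological line bundle pulls back to the bundle of $L^2$. Its embedding in the trivial bundle $\mathbb C^2$ gives an equivariant map of unit spheres $S(3L)\to S(2L^2)$. Extend this radially to a map of representation spheres $\psi:S^{3L}\to S^{2L^2}$.

By the Thom isomorphism in equivariant $K$-theory [Seg68], $\psi$ pulls the Thom class back to $\chi$ times the Thom class, for a virtual character $\chi$. Restriction to the origin gives
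$$(1-L^2)^2=\chi\cdot(1-L)^3.$$
Hence $\chi(-1)=0$ and $\chi(\pm i)=-1\pm i$. Moreover $\chi(1)=0$, since the Chern character shows that a map $S^6\to S^4$ is zero on reduced $K$-theory. The average of $\chi$ over $C_4$ is thus $-\tfrac12$. But the average of a virtual character is an integer. ∎

**Lemma 6.2.** *For finite $G\le\mathrm{SL}_n(\mathbb Z)$, the image of $[T^n]$ in $H_n(T^n/G;\mathbb Z)$ is divisible by $|G|$.*

*Proof.* Choose an equivariant triangulation, subdivided so that it is a $G$-CW structure. The action is faithful and preserves orientation, so it permutes the oriented $n$-cells freely. The image of the fundamental cycle is therefore $|G|$ times a chain. That chain is a cycle because the chain groups are torsion-free. ∎

**Proposition 6.3.** *In a consistent theory, let $A\simeq\mathbb S^1$ satisfy (Grp), and let $B\simeq\|\mathbb S^2\|_k$. Let $m:A^2\to B$ have degree $d$ and be invariant under a cyclic group $G\le\mathrm{SL}_2(\mathbb Z)$. Then $|G|$ divides $d$ in each of the following cases:*

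1. *$G=\{\pm I\}$, $k\ge2$ and $m(x,0)\doteq m(0,x)\doteq m(x,x)\doteq\star$;*
2. *$|G|=3$ and $k\ge3$;*
3. *$|G|=4$ and $k\ge4$.*

*Proof.* Let $g$ be as in Proposition 5.5, and put $u=g^*\iota$. The action of $G$ on $T^2$ is free outside a finite invariant set $S$. Hence
$$H^2(T^2_{hG},S_{hG};R)\cong H^2(T^2/G,S/G;R).$$
Here $S_{hG}$ is a disjoint union of classifying spaces $BH$ of stabilisers. If $u$ vanishes on each of them, then it comes from $T^2/G$, and Lemma 6.2 and Proposition 5.5 finish the proof.

In case (1), the stabilisers are the subgroups of $\mathbb Z^2\rtimes G$ generated by the elements $(v,-I)$ with $v\in\{0,1\}^2$. Each lies in $\mathbb Z\ell\rtimes G$ for some $\ell\in\{(1,0),(0,1),(1,1)\}$. The corresponding substitution $A\to A^2$ is equivariant, and its composite with $m$ is judgmentally constant. So the restriction of $g$ to $K(\mathbb Z\ell\rtimes G,1)$ factors through the contractible space $\Gamma1$.

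In cases (2) and (3), each stabiliser $H$ is cyclic. The maps $\mathbb Z\to R\to\widehat{\mathbb Z}$ are isomorphisms modulo $|H|$, and so induce isomorphisms on $H^2(BH;-)$. By Proposition 5.4 and (7), the restriction of $u$ to $BH$ is the pullback of the fundamental class along a map $BH\to P_kS^2$. It vanishes by Lemma 6.1. ∎

We can now prove the main result.

**Theorem 6.4.** *The theory $\mathbb T(k,d)$ is consistent if and only if $d$ is divisible by*
$$\begin{cases}2&\text{when }k=2,\\6&\text{when }k=3,\\12&\text{when }4\le k\le\infty.\end{cases}$$

*Proof.* The condition is sufficient by Proposition 3.2 and Theorem 4.3. Conversely, the laws give $m(x,x)\doteq m(x,0)\doteq\star$ and
$$m(x+y,y)\doteq\nu(m(y,y+x))\doteq\nu(m(y,x))\doteq m(x,y).$$
Thus $m$ is invariant under both elementary shears, and hence under all of $\mathrm{SL}_2(\mathbb Z)$. This group contains $-I$ and elements of orders $3$ and $4$, so Proposition 6.3 applies. ∎

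One might try to make only the instances (1) judgmental. This also fails.

**Corollary 6.5.** *A theory is inconsistent if it has a type $A\simeq\mathbb S^1$ satisfying (Grp) and a function $m:A^2\to\mathbb S^2$ of degree $1$ with $m(y-x,-x)\doteq m(x,y)$.*

*Proof.* The substitution $(x,y)\mapsto(y-x,-x)$ has determinant $1$ and order $3$. Apply Proposition 6.3(2). ∎

## 7. Associativity and higher spheres

In higher dimensions we replace Lemma 6.1 by Miller's theorem: $\operatorname{Map}_*(BH,X)$ is weakly contractible whenever $H$ is a finite group and $X$ is a finite-dimensional CW complex [Mil84]. Its use to compare homotopy orbits with orbits is standard; see for instance [Flo05].

**Theorem 7.1.** *In a consistent theory, let $n\ge2$, let $A$ and $G\le\mathrm{SL}_n(\mathbb Z)$ be as in Section 5.3, and let $B\simeq\mathbb S^n$. If $f:A^n\to B$ is $G$-invariant of degree $d$, then $|G|$ divides $d$.*

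*Proof.* Propositions 5.5 and 5.4 give maps $g:T^n_{hG}\to\Gamma B$ and $g':T^n_{hG}\to Y$. By Miller's theorem and (7), the map $Y\to\operatorname{Map}(BH,Y)$ is an equivalence for every finite $H$. Induction over the equivariant cells of $T^n$ then gives
$$\operatorname{Map}(T^n/G,Y)\simeq\operatorname{Map}(T^n_{hG},Y).$$
So $g'$ factors through $T^n/G$ up to homotopy. By Lemma 6.2, the image of $\langle g^*\iota,[T^n]\rangle$ in $\widehat{\mathbb Z}$ is divisible by $|G|$. Since $R\to\widehat{\mathbb Z}$ is an isomorphism modulo $|G|$, Proposition 5.5 shows that $|G|$ divides $d$. ∎

Ljungström and Mörtberg show that the multiplications $\mathbb S^n\times\mathbb S^l\to\mathbb S^{n+l}$ are associative and graded-commutative up to paths [LM23, Section 6.1]. The judgmental version is as follows.

**Definition 7.2.** Let $D=(D_n)_{n\ge2}$ be a sequence of integers. The theory $\mathbb U(D)$ has pointed types $B_n\simeq\mathbb S^n$ for $n\ge1$, functions $\nu:B_n\to B_n$ of degree $-1$, and products $B_n\to B_l\to B_{n+l}$. Judgmentally, each $\nu$ is a pointed involution, products with a basepoint are the basepoint, and
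$$(xy)z\doteq x(yz),\qquad xy\doteq\nu^{nl}(yx)\quad\text{for }x:B_n,\ y:B_l.$$
Finally, there are axioms saying that the $n$-fold product $B_1^n\to B_n$ has degree $D_n$.

**Theorem 7.3.** *If $\mathbb U(D)$ is consistent, then $n!/2$ divides $D_n$ for every $n\ge2$. It is consistent when $D_n=n!/2$ for all $n\ge2$.*

*Proof.* For $x,y,z:B_1$, we have $(xy)z\doteq\nu^2(z(xy))\doteq(zx)y$. The $n$-fold product is therefore invariant under cyclic permutations of three consecutive variables. These generate the alternating group $\mathfrak A_n$, so Theorem 7.1 gives the first claim.

For the second, let $B_n$ be the singular complex of the one-point compactification of $\mathbb R^n/\mathfrak A_n$, pointed at infinity. For $n\ge2$, this quotient consists of two copies of the chamber $\{t_1\le\dots\le t_n\}$ glued along their boundaries. The chamber is homeomorphic to a closed half-space, so $B_n\simeq S^n$. Odd permutations induce an involution $\nu$ which exchanges the two copies and has degree $-1$. On $B_1$, let $\nu$ be negation.

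Concatenation of tuples descends to proper maps on the quotients, and so defines strictly associative products for which infinity is absorbing. Exchanging blocks of lengths $n$ and $l$ has sign $(-1)^{nl}$, which gives graded commutativity.

The $n$-fold product is the composite $(S^1)^n\to S^n\to S^n/\mathfrak A_n$. Its degree is $\pm n!/2$, since $\mathfrak A_n$ preserves orientation and permutes the open chambers freely. We choose the equivalences $B_n\simeq\mathbb S^n$ so that the signs are positive. ∎

In particular, the usual multiplications, which have $D_3=1$, cannot be judgmentally both associative and graded-commutative.

## 8. Conclusion

We have determined how far the laws for multiplying spheres in [LM23] can be made judgmental.

1. Given (Grp) and (Pt), anti-commutativity and the shear law are each consistent in degree $1$.
2. Together they are consistent exactly in degrees divisible by $12$. For the $2$- and $3$-truncated targets, the divisors are $2$ and $6$.
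3. Under judgmental associativity and graded commutativity, the least positive degree of the product of $n$ circles is $n!/2$.

Two questions remain. First, we do not know whether all the laws can be judgmental at once, in all dimensions, with non-zero degrees. If (Grp) and (Shear) are added to $\mathbb U(D)$, the $n$-fold product becomes invariant under $\mathrm{SL}_n(\mathbb Z)$. Theorem 7.1 then shows that $D_n$ must be divisible by the order of every finite subgroup of $\mathrm{SL}_n(\mathbb Z)$.

Second, we do not know whether $\mathbb T(\infty,12)$ is conservative over HoTT. Bocquet's criterion [Boc20] offers a possible approach.
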